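# A Short Proof and a Correction of the Error Bounds for URV and ULV Approximations to Truncated LS Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a 1993 report, Fierro and Hansen bounded the relative error made when the truncated SVD solution $x_k$ of $Ax\approx b$ is replaced by the solution from a truncated URV or ULV decomposition. As printed, their theorem is false: its proof uses $\|b\|\le\|A\|\,\|x_k\|$, which need not hold. We prove the printed bounds whenever this inequality holds, and we prove them for every $b$ with $x_k\ne0$ once $\|b\|$ is replaced by $\|Ax_k\|$. We keep their assumption that the norm of the trailing block is less than the smallest singular value of the leading block. The proof consists of reading off three block rows. It treats both decompositions at once, includes the subspace bounds that the report quotes, and lowers a squared condition number in the URV bound to the first power.

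Mathematics Subject Classification: 65F20, 65F25.

## 1. Introduction

The truncated singular value decomposition (TSVD) is a standard way to stabilize a least squares (LS) problem whose matrix is nearly rank deficient. Stewart's URV and ULV decompositions [9, 10] are cheaper to update than the SVD, so it is useful to know how much the solution changes when one of them is truncated instead.

Fierro and Hansen address this in their main result [5, Theorem 4.4]. They bound the relative error first by two subspace angles and then by the blocks of the triangular factor. Their proof uses one chain of pseudoinverse and projector identities for each decomposition, and a further estimate for the URV case. It imports the bounds for the angles from Fierro and Bunch (see [3]). A comparison for randomized approximations by Boutsidis and Magdon-Ismail [1] also rests on quoted perturbation theory.

Our aim is a shorter proof with nothing imported. We write three equations in the coordinates of the decomposition:

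- One block row of $b=Ax_k+r_k$ gives the error exactly.
- One block row of each of $AV_1=U_1\Sigma_1$ and $A^TU_1=V_1\Sigma_1$ bounds the angles.

No pseudoinverse identities are needed, and the two decompositions need not be distinguished.

The printed theorem cannot be proved as it stands. The argument in [5] takes $\|b\|\le\|A\|\,\|x_k\|$ as a fact, whereas in general only $\|Ax_k\|\le\|A\|\,\|x_k\|$ is available. We show that the printed bounds fail for some $b$ whenever the approximate range is not exact. Theorem 4.3 contains the printed statement for all $b$ that satisfy the missing inequality, and gives two corrected forms without that restriction.

The ingredients have precedents. The argument for the angles is that of Wedin's $\sin\theta$ theorem [11], and bounds of this type appear in [2, 3, 8]. Our error formula is a coordinate form of identity (22) of [5] and is related to Wedin's splitting of a difference of pseudoinverses [12]. Measuring the residual against $\|Ax\|$ is customary in LS perturbation theory [7, §5.3]. We have not been able to consult the texts of [2, 3, 4] or the later journal article [6]. Our corrections and our comparison of proofs therefore refer to the report [5], and the corrected normalization may already appear elsewhere.

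In §2 and §3 we define the solutions and the decompositions. In §4 we prove the bounds, give the counterexamples, and treat the companion result for total least squares (TLS). All norms are 2-norms, and $\mathcal R(\cdot)$ denotes the range.

## 2. The Truncated SVD Solution

Let $A\in\mathbb R^{m\times n}$ with $m\ge n>k\ge1$, and fix an SVD of $A$ with singular values $\sigma_1\ge\dots\ge\sigma_n$ and $\sigma_k>0$. Let $U_1$ and $V_1$ hold the first $k$ left and right singular vectors, and put $\Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Then

$$AV_1=U_1\Sigma_1,\qquad A^TU_1=V_1\Sigma_1. \tag{1}$$

The TSVD solution and its residual are

$$x_k=V_1\Sigma_1^{-1}U_1^Tb,\qquad r_k=b-Ax_k=(I-U_1U_1^T)b. \tag{2}$$

## 3. Two-Sided Orthogonal Decompositions

We consider any factorization

$$A=[U_k\;\,U_0]\begin{bmatrix}K&F\\ H&D\end{bmatrix}[V_k\;\,V_0]^T \tag{3}$$

in which the outer factors are square and orthogonal and $K$ is $k\times k$ and nonsingular. The minimum norm LS solution for the truncated matrix $U_kKV_k^T$ is

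$$\tilde x=V_kK^{-1}U_k^Tb.$$

The two decompositions in [5] are the following special cases. Their $m-n$ zero rows are absorbed into $H$ and $D$, which changes no norm.

| | middle factor | zero block | $K$ | $D$ | $\tilde x$ |
|---|---|---|---|---|---|
| ULV | $L$ | $F=0$ | $L_k$ | $E$ | $x_{ULV}$ |
| URV | $R$ | $H=0$ | $R_k$ | $G$ | $x_{URV}$ |

Put $\sigma=\sigma_{\min}(K)$ and $\Psi=\|A\|/\sigma\ge1$. Since $\|A\|=\|L\|=\|R\|$, this is the $\Psi_{ULV}$ or $\Psi_{URV}$ of [5]. We have $\|AV_kz\|\ge\|Kz\|\ge\sigma\|z\|$ for all $z$, so the minimax principle gives $\sigma_k\ge\sigma$.

The distances between the exact and approximate null spaces and ranges are

$$\sin\theta=\|V_0^TV_1\|=\|V_k^T(I-V_1V_1^T)\|,\qquad \sin\phi=\|U_0^TU_1\|=\|U_k^T(I-U_1U_1^T)\|. \tag{4}$$

The two expressions for $\sin\phi$ agree because their squares are $\|I-W^TW\|$ and $\|I-WW^T\|$ for the square matrix $W=U_k^TU_1$. The same holds for $\sin\theta$. (The displayed formula for $\sin\phi$ in [5] omits an orthogonal complement; the quantity used in the proof there is the one in (4).)

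## 4. Approximation Properties

### 4.1. Subspaces

**Theorem 4.1 (Bounds for the Angles).** *If $\|D\|<\sigma$ in (3), then*

$$\sin\theta\le\frac{\sigma\|F\|+\|D\|\,\|H\|}{\sigma^2-\|D\|^2},\qquad \sin\phi\le\frac{\sigma\|H\|+\|D\|\,\|F\|}{\sigma^2-\|D\|^2}.$$

*Proof.* Multiply the equations (1) by $U_0^T$ and $V_0^T$, respectively:

$$U_0^TU_1\Sigma_1=HV_k^TV_1+DV_0^TV_1,\qquad V_0^TV_1\Sigma_1=F^TU_k^TU_1+D^TU_0^TU_1.$$

Since $\|X\Sigma_1\|\ge\sigma_k\|X\|\ge\sigma\|X\|$ for every $X$, taking norms gives

$$\sigma\sin\phi\le\|H\|+\|D\|\sin\theta,\qquad \sigma\sin\theta\le\|F\|+\|D\|\sin\phi.$$

Substitute each inequality into the other. □

### 4.2. TSVD Solutions

**Theorem 4.2 (Absolute Error).** *For every decomposition (3) and every $b$,*

$$\|x_k-\tilde x\|\le\Bigl(1+\frac{\|F\|}{\sigma}\Bigr)\sin\theta\,\|x_k\|+\frac{\sin\phi}{\sigma}\,\|r_k\|. \tag{5}$$

*Proof.* The first block row of $b=Ax_k+r_k$ is

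$$U_k^Tb=KV_k^Tx_k+FV_0^Tx_k+U_k^Tr_k.$$

Multiply by $V_kK^{-1}$ and subtract the result from $x_k$:

$$x_k-\tilde x=V_0V_0^Tx_k-V_kK^{-1}\bigl(FV_0^Tx_k+U_k^Tr_k\bigr).$$

By (2) and (4), $\|V_0^Tx_k\|\le\sin\theta\,\|x_k\|$ and $\|U_k^Tr_k\|\le\sin\phi\,\|r_k\|$. □

It remains only to put these two theorems into the form used in [5].

**Theorem 4.3 (Relative Error).** *Choose $\omega$ and $\rho$ in either of the following ways:*

*(a) $\omega=\|x_k\|$ and $\rho=\|r_k\|/\|Ax_k\|$, where $x_k\ne0$;*

*(b) $\omega=\max\{\|x_k\|,\ \|b\|/\|A\|\}$ and $\rho=\|r_k\|/\|b\|$, where $b\ne0$.*

*For a ULV decomposition with $\|E\|<\sigma=\sigma_{\min}(L_k)$,*

$$\frac{\|x_k-x_{ULV}\|}{\omega}\le\sin\theta+\Psi\rho\sin\phi\le\frac{\|H\|\,\|E\|}{\sigma^2-\|E\|^2}+\Psi\rho\,\frac{\|H\|}{\sigma-\|E\|}. \tag{6}$$

*For a URV decomposition with $\|G\|<\sigma=\sigma_{\min}(R_k)$,*

$$\begin{aligned}\frac{\|x_k-x_{URV}\|}{\omega}&\le\Bigl(1+\Psi\frac{\|F\|}{\|R\|}\Bigr)\sin\theta+\Psi\rho\sin\phi\\ &\le\Bigl(1+\Psi\frac{\|F\|}{\|R\|}\Bigr)\frac{\|F\|}{\sigma-\|G\|}+\Psi\rho\,\frac{\|F\|\,\|G\|}{\sigma^2-\|G\|^2}.\end{aligned} \tag{7}$$

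*Proof.* In both cases $\|x_k\|\le\omega$ and $\|r_k\|\le\rho\,\omega\|A\|$. Dividing (5) by $\omega$ and using $1/\sigma=\Psi/\|A\|$ gives the first inequalities. The second ones follow from Theorem 4.1 with $F=0$ or $H=0$, because $\sigma/(\sigma^2-\|D\|^2)\le1/(\sigma-\|D\|)$. □

The *printed bounds* of [5, Theorem 4.4] are (6) and (7) with $\omega=\|x_k\|$ and $\rho=\|r_k\|/\|b\|$, and with $\Psi^2\|F\|/\|R\|$ in place of $\Psi\|F\|/\|R\|$. Since $\Psi\ge1$, the last replacement preserves both inequalities in (7). Hence case (b) gives the printed theorem whenever $\|b\|\le\|A\|\,\|x_k\|$. For every other $b$ it keeps the printed right-hand sides and changes the denominator on the left. Case (a) keeps the left-hand sides and replaces $\|b\|$ by $\|Ax_k\|$ on the right.

The proof of the main result is now complete. We next show that a change to the statement was unavoidable.

**Theorem 4.4 (Failure of the Printed Bounds).** *Fix a ULV or URV decomposition as in Theorem 4.3. The printed bounds hold for all $b$ with $x_k\ne0$ if and only if $\sin\phi=0$. They fail, even after multiplication by any constant, for every such ULV decomposition with $H\ne0$ and every such URV decomposition with $FG^T\ne0$.*

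*Proof.* If $\sin\phi=0$, the residual term in (5) vanishes, so the proof of Theorem 4.3 works with $\omega=\|x_k\|$ and any $\rho\ge0$.

If $\sin\phi>0$, then by (4) there is a vector $w\perp\mathcal R(U_1)$ with $U_k^Tw\ne0$. Let $u_1$ be the first column of $U_1$, and take $b=w+tu_1$ with $t\downarrow0$. Then $\|x_k\|=t/\sigma_1\to0$, while $\tilde x\to V_kK^{-1}U_k^Tw\ne0$. The relative error therefore tends to infinity. The printed right-hand sides stay bounded, because $\|r_k\|\le\|b\|$.

Finally, $\sin\phi=0$ makes $\mathcal R(U_k)$ invariant under $AA^T$, so that $0=U_k^TAA^TU_0=KH^T+FD^T$. This forces $H=0$ in the ULV case and $FG^T=0$ in the URV case. □

A small residual does not prevent the failure. Take $k=1$, $h>0$, $s=\sqrt{1+h^2}$, and

$$A=L=\begin{bmatrix}1&0\\h&0\end{bmatrix},\qquad b=\frac{\cos\beta}{s}\begin{bmatrix}1\\h\end{bmatrix}+\frac{\sin\beta}{s}\begin{bmatrix}-h\\1\end{bmatrix},\qquad 0<\beta<\frac\pi2.$$

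Here $\Psi=s$, $\sin\theta=0$, $\sin\phi=h/s$, and $\|r_k\|/\|b\|=\sin\beta$. The solutions are

$$x_k=\frac{\cos\beta}{s}\,e_1,\qquad x_{ULV}=\frac{\cos\beta-h\sin\beta}{s}\,e_1,$$

so the relative error is $h\tan\beta$. The first printed bound is $h\sin\beta$, which is too small for every $\beta$. The second is $sh\sin\beta$, which is too small when $\tan\beta>h$. The first bound in (6), case (a), equals $h\tan\beta$ and is attained.

### 4.3. Truncated TLS Solutions

The companion result [5, Theorem 4.5], obtained there from Fierro and Bunch [4], also has a short direct proof. Let $m>n\ge k$ and apply §§2–3 to $B=[A\;\,b]$, marking the resulting quantities with bars. Put

$$\hat B=\bar U_1\bar\Sigma_1\bar V_1^T,\qquad \tilde B=\bar U_k\bar K\bar V_k^T,$$

and let $P$ and $Q$ be the orthogonal projectors onto the null spaces of $\hat B$ and $\tilde B$. Let $e$ be the last coordinate vector of $\mathbb R^{n+1}$.

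**Theorem 4.5 (Error in the TLS Solution).** *Suppose that $\|B-\tilde B\|<\sigma_k(A)$. Then the systems $\hat B\left[\begin{smallmatrix}x\\-1\end{smallmatrix}\right]=0$ and $\tilde B\left[\begin{smallmatrix}x\\-1\end{smallmatrix}\right]=0$ have minimum norm solutions $\bar x_k$ and $\bar x$, and*

$$\frac{\|\bar x_k-\bar x\|}{\sqrt{1+\|\bar x_k\|^2}\,\sqrt{1+\|\bar x\|^2}}=\|(P-Q)e\|\le\sin\bar\theta. \tag{8}$$

*Proof.* We use the Eckart–Young theorem: the distance from a matrix to the matrices of rank less than $j$ is its $j$th singular value. It gives $\|B-\hat B\|\le\|B-\tilde B\|<\sigma_k(A)$. By the same theorem, the first $n$ columns of each of the rank-$k$ matrices $\hat B$ and $\tilde B$ already have rank $k$. Both systems are thus consistent, so $p=Pe$ and $q=Qe$ are nonzero.

For $z\in\mathcal R(P)$ we have $e^Tz=p^Tz$. The shortest such $z$ with last entry $-1$ is therefore $-p/\|p\|^2$, and likewise for $Q$. The equality in (8) is now the classical distance formula for inversion in the unit sphere,

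$$\Bigl\|\frac{p}{\|p\|^2}-\frac{q}{\|q\|^2}\Bigr\|=\frac{\|p-q\|}{\|p\|\,\|q\|},$$

which is checked by squaring. Finally, $p-q=P(I-Q)e-(I-P)Qe$ is a sum of two orthogonal vectors. By (4), its squared norm is at most $\sin^2\bar\theta\,(\|(I-Q)e\|^2+\|Qe\|^2)=\sin^2\bar\theta$. □

For the ULV and URV decompositions, the hypothesis of Theorem 4.5 is the one in [5]. If also $\|\bar D\|<\sigma_{\min}(\bar K)$, which is needed for the denominators there to be positive, then Theorem 4.1 turns (8) into the a posteriori upper bounds of [5].

The report also states the lower bound $\sin\bar\theta\le\|\bar x_k-\bar x\|$. This holds for $k=n$: the null spaces are then lines at angle $\bar\theta$, and the vectors $\left[\begin{smallmatrix}\bar x_k\\-1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}\bar x\\-1\end{smallmatrix}\right]$ on them have norm at least 1. It can fail for $k<n$. Take $k=1$, $0<\epsilon<1/2$, and

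$$B=\bar L=\begin{bmatrix}1&0&0\\ \epsilon&\epsilon&0\\0&0&\epsilon\end{bmatrix},$$

or its transpose in the URV case. Then $\|B-\tilde B\|=\sqrt2\,\epsilon<1\le\sigma_1(A)$. Both null spaces contain $e$, so $\bar x_k=\bar x=0$. Yet $\bar\theta>0$, because $e_1$ is not an eigenvector of $B^TB$.

## 5. Conclusion

Under the block gap assumption of [5], the URV and ULV error bounds follow from three block rows of a general two-sided decomposition. They hold as printed when $\|b\|\le\|A\|\,\|x_k\|$, and for every $b$ with $x_k\neq0$ when the residual is measured against $\|Ax_k\|$. Without a restriction on $b$, the printed form is true only if the approximate range is exact.

## References

[1] C. Boutsidis and M. Magdon-Ismail, *Faster SVD-Truncated Regularized Least-Squares*, arXiv:1401.0417, 2014.

[2] R.D. Fierro, *Perturbation Analysis for Two-Sided (or Complete) Orthogonal Decompositions*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 383–400.

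[3] R.D. Fierro and J.R. Bunch, *Bounding the Subspaces from Rank Revealing Two-Sided Orthogonal Decompositions*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 743–759. See also UCLA CAM Report 92-51.

[4] R.D. Fierro and J.R. Bunch, *Orthogonal Projection and Total Least Squares*, Numer. Linear Algebra Appl., 2 (1995), pp. 135–153.

[5] R.D. Fierro and P.C. Hansen, *Approximating Truncated LS and TLS Solutions by Rank Revealing Two-Sided Orthogonal Decompositions*, CAM Report 93-16, UCLA, 1993.

[6] R.D. Fierro and P.C. Hansen, *Accuracy of TSVD Solutions Computed from Rank-Revealing Decompositions*, Numer. Math., 70 (1995), pp. 453–471.

[7] G.H. Golub and C.F. Van Loan, *Matrix Computations*, 2nd ed., Johns Hopkins University Press, 1989.

[8] R. Mathias and G.W. Stewart, *A Block QR Algorithm and the Singular Value Decomposition*, Linear Algebra Appl., 182 (1993), pp. 91–100.

[9] G.W. Stewart, *An Updating Algorithm for Subspace Tracking*, IEEE Trans. Signal Processing, 40 (1992), pp. 1535–1541.

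[10] G.W. Stewart, *Updating a Rank-Revealing ULV Decomposition*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 494–499.

[11] P.-Å. Wedin, *Perturbation Bounds in Connection with Singular Value Decomposition*, BIT, 12 (1972), pp. 99–111.

[12] P.-Å. Wedin, *Perturbation Theory for Pseudo-Inverses*, BIT, 13 (1973), pp. 217–232.
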